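# Exact Asymptotics of Local Empirical Processes Indexed by Convex Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** In dimension $d\ge3$ the convex sets are not a pregaussian class. We study local and ordinary empirical processes indexed by the convex subsets of a convex body, assuming that the rescaled densities converge uniformly to a positive continuous limit. Let $k\to\infty$ be the expected number of observations in the window. The supremum of the process, divided by $(\log k)^{3/4}$ if $d=3$ and by $k^{(d-3)/(2d+2)}$ if $d\ge4$, converges to a positive constant times a maximal weighted affine surface area. In particular, this closes the logarithmic gap in dimension three left by Stute and Dudley. If the maximizing body is unique, as it is for an ellipsoid with constant limiting density, then the one-sided supremum, centered at its mean, has a (possibly degenerate) normal limit.

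## 1. INTRODUCTION AND STATEMENTS OF MAIN RESULTS

Einmahl and Mason (1997) obtained Gaussian approximations for the empirical process of the observations in a shrinking window $x_0+h_nJ$. Their theory rests on two properties of the index class: stability under the maps $h_n$, and pregaussianity. Convex sets are stable under all linear maps, and in the unit square they form a Donsker class for the uniform law (Bolthausen (1978)). From dimension three on they are not pregaussian (Dudley (1979)), and the supremum of the process diverges.

For a uniform sample in a cube, this supremum is $\sqrt n$ times the *isotropic discrepancy*. Schmidt (1975) and Stute (1977) determined its order up to logarithms. For $d\ge4$ the order is $n^{(d-3)/(2d+2)}$; see Kur, Dagan and Rakhlin (2019). For $d=3$, Dudley (1982) proved the lower bound $(\log n)^{1/2}$, up to a power of $\log\log n$, while bracketing gives the upper bound $\log n$. To our knowledge, neither the order for $d=3$ nor the existence of a limit for any $d\ge3$ has been established. We settle both questions, and we identify the Gaussian behavior that remains after centering.

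Let $d\ge3$, and let $X_1,X_2,\ldots$ be i.i.d. in $\mathbb R^d$. Fix a point $x_0$, a convex body $J$ (compact, with nonempty interior) and invertible linear maps $h_n$. Put $a_n=P(X_1\in x_0+h_nJ)$ and $k_n=na_n$. We assume:

**(A.i)** $k_n\to\infty$ and $a_n\to a\in[0,1]$.

**(A.ii)** Given that it lies in $J$, the vector $h_n^{-1}(X_1-x_0)$ has a density $g_n$, and $g_n\to g$ uniformly on $J$, where $g$ is continuous and positive on $J$.

Let $\mathcal K$ be the space of nonempty compact convex subsets of $J$, with the Hausdorff metric $d_H$. The local empirical process is
$$L_n(K)=\frac1{\sqrt{k_n}}\sum_{i=1}^n\big(1\{X_i\in x_0+h_nK\}-P(X_i\in x_0+h_nK)\big),\qquad K\in\mathcal K .$$

**Example 1.** Suppose that $X_1$ has a density that is positive and continuous at $x_0$, that $h_n\to0$, and that $n|\det h_n|\to\infty$. Then (A) holds with $a=0$ and $g=1/|J|$.

**Example 2.** Suppose that $X_1$ takes values in $J$ and has a positive continuous density $g$ there. With $x_0=0$ and $h_n$ the identity, $L_n$ is the ordinary empirical process, and (A) holds with $k_n=n$.

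Set $\alpha=(d-1)/(d+1)$ and
$$\beta_n=(\log k_n)^{3/4}\quad\text{if }d=3,\qquad \beta_n=k_n^{\alpha-1/2}\quad\text{if }d\ge4 .$$
The weighted affine surface area of a convex body $K\subset J$ is
$$\Omega_g(K)=\int_{\partial K}\kappa^{1/(d+1)}g^{\alpha}\,dS,$$
where $\kappa$ is the Gauss curvature, which is defined almost everywhere. We put $\Omega_g(K)=0$ if $K$ has empty interior.

**Theorem 1.1** *There are constants $c_d^+,c_d^-\in(0,\infty)$, depending only on $d$, with $c_3^+=c_3^-$, such that under (A)*
$$\beta_n^{-1}\sup_{K\in\mathcal K}\pm L_n(K)\longrightarrow c_d^\pm\max_{K\in\mathcal K}\Omega_g(K)\quad\text{in }L^2. \tag{1.1}$$
*Moreover, for each $K\in\mathcal K$,*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}E\Big|\beta_n^{-1}\sup_{K'\in\mathcal K,\ d_H(K',K)<\varepsilon}\pm L_n(K')-c_d^\pm\Omega_g(K)\Big|=0. \tag{1.2}$$

Thus the isotropic discrepancy of $n$ uniform points in $[0,1]^d$ is asymptotic in probability to a constant times $n^{-1/2}(\log n)^{3/4}$ for $d=3$, and to a constant times $n^{-2/(d+1)}$ for $d\ge4$.

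**Theorem 1.2** *Assume (A), and assume that $\Omega_g$ has a unique maximizer $K^*$ in $\mathcal K$. Put $S_n=\sup_{\mathcal K}L_n$. Any random sets $\hat K_n\in\mathcal K$ with $S_n-L_n(\hat K_n)=o_P(\beta_n)$ converge in probability to $K^*$, and*
$$S_n-ES_n-L_n(K^*)\longrightarrow0\quad\text{in }L^2 .$$
*Consequently $S_n-ES_n\Rightarrow N(0,p^*(1-ap^*))$, where $p^*=\int_{K^*}g$. The same statements hold for $-L_n$.*

**Corollary 1.1** *In Example 1 let $J$ be an ellipsoid, and let $v_d$ be the volume of the unit ball. Then $S_n/\beta_n\to c_d^+\,d\,v_d^{2/(d+1)}$ in $L^2$, and $S_n-ES_n\Rightarrow N(0,1)$.*

**Remark 1.1** We have no closed form for the constants. We do show that $c_3^\pm=\frac23(\gamma/\log2)^{3/4}$, where $\gamma=\lim G_m/m$ is the value per dyadic scale of the Gaussian problem (2.4). We do not prove that $K^*$ is unique for general $J$ and $g$, or that $ES_n$ can be replaced by its leading term in Theorem 1.2.

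**Remark 1.2** The natural condition for a compact law of the iterated logarithm is $\sup_{\mathcal K}|L_n|=o_P(\sqrt{\log\log n})$. For $d=3$, Theorem 1.1 shows that under (A) it holds exactly when $\log k_n=o((\log\log n)^{2/3})$.

The exponent $3/4$ is known for lower layers in the plane, through the work on matchings of Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989). Our lower bound builds a surface one scale at a time, as Shor's builds a curve. Otto, Palmieri and Wagner (2025) studied the energy per scale of a quadratic problem for curves in white noise, and (2.4) is a second-order analogue of their problem; see also Dembin, Elboim and Peled (2025). Affine length governs random convex chains (Bárány (1999), Ambrus and Bárány (2009)). That invariance and additivity single out affine surface area is the theme of Ludwig and Reitzner (1999).

Section 2 proves matching multiscale bounds in dimension three and deduces an upper bound of the right order in every dimension. In Section 3, affine invariance reduces Theorem 1.1 to the convergence of one scalar function. For $d\ge4$ this convergence follows by tiling. For $d=3$ it follows from a recursion in which the fine scales act on the coarse ones as a quadratic penalty.

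## 2. MULTISCALE INEQUALITIES

Let $\Pi$ be a Poisson process, of constant intensity $t$ unless stated otherwise. Put $\nu=\pm(\Pi-E\Pi)$, with a fixed choice of sign. Write points as $(y,z)\in\mathbb R^{d-1}\times\mathbb R$. For a bounded function $\phi$ on a bounded set $Q$, let
$$\nu_Q(\phi)=\nu\{y\in Q,\ \phi(y)\le z<0\}-\nu\{y\in Q,\ 0\le z<\phi(y)\}.$$
This is the mass of the epigraph of $\phi$ relative to that of $0$. Replacing $0$ by another nonrandom function does not change expected suprema. Since shears preserve volume, for nonrandom $\phi_0$ we have
$$\big(\nu_Q(\phi_0+\phi)-\nu_Q(\phi_0)\big)_\phi\overset{d}{=}\big(\nu_Q(\phi)\big)_\phi. \tag{2.1}$$
By Jensen's inequality, expected suprema increase with the intensity, whether or not it is constant. All suprema below run over Borel families in Polish spaces, so they are universally measurable. The constants $C,c>0$ may change from line to line.

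**Fact 2.1** (Wu (2000)) *Suppose that $Z$ depends only on the points in a set $S$ with $E\Pi(S)\le v$, and changes by at most $1$ when a point is added. Then $P(|Z-EZ|>C(\sqrt{vh}+h))\le2e^{-h}$ for $h>0$. Hence, for at most $e^h$ such variables, with $h\ge1$,*
$$E\big(\max_i|Z_i-EZ_i|-w\big)_+\le e^{-h}w,\qquad w=C(\sqrt{vh}+h).$$

**Fact 2.2** *Let $B$ be Gaussian white noise. Let $|f_1|,\ldots,|f_M|\le1_S$, where $|S|\le v$, and let $c_1,\ldots,c_M$ be constants. Then*
$$\big|E\max_i(t^{-1/2}\nu(f_i)+c_i)-E\max_i(B(f_i)+c_i)\big|\le C(\log M)^{2/3}v^{1/3}t^{-1/6}.$$

*Proof.* We use Lindeberg's method as in Chatterjee (2005). Replacing $\max x_i$ by $s^{-1}\log\sum e^{sx_i}$ costs $s^{-1}\log M$. The third derivative of this function in a direction $h$ is at most $Cs^2\|h\|_\infty^3$. Split both noises into many i.i.d. summands and exchange them one at a time. In the limit this costs $Cs^2vt^{-1/2}$. Now optimize over $s$. ∎

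**Fact 2.3** (Bronshtein (1976)) *A uniformly bounded, uniformly Lipschitz family of convex functions on a cube in $\mathbb R^{d-1}$ has $\varepsilon$-nets in the supremum norm with at most $\exp(C\varepsilon^{-(d-1)/2})$ elements.*

Through Proposition 2.2 we take $d=3$ and work over the torus $\mathbb T=\mathbb R^2/\mathbb Z^2$. Put $W_t=t^{-1/2}\nu_{\mathbb T}$, and define $B(\phi)$ from white noise in the same way as $\nu_{\mathbb T}(\phi)$. For a measure $\mu$ with values in the symmetric $2\times2$ matrices, let $\|\mu\|$ be its total variation. Define the mean-zero distribution $T\mu$ by
$$\widehat{T\mu}(\xi)=\hat\mu(\xi)(e,e)-\tfrac13\hat\mu(\xi)(e^\perp,e^\perp),\qquad e=\xi/|\xi|.$$
Then $T\nabla^2\psi=\Delta\psi$.

Let $w_{ji}$, for $j\ge0$ and $1\le i\le3\cdot4^j$, be the periodized Meyer wavelets, normalized by $\|w_{ji}\|_2^2=4^{-j}$. For an array $b$, write
$$\psi_b=\sum b_{ji}\Delta^{-1}w_{ji},\qquad \langle F(b)\rangle_j=4^{-j}\sum_iF(b_{ji}).$$

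**Fact 2.4** (Meyer (1992), Stein (1970)) *The $w_{ji}$ are an orthogonal basis of the mean-zero functions in $L^2(\mathbb T)$, and their frequencies satisfy $|\xi|\asymp2^j$. Further,*
$$\|\Delta\psi_b\|_2^2=\sum_j\langle b^2\rangle_j,\qquad \|\psi_b\|_1\le C\sum_j4^{-j}\langle|b|\rangle_j,\qquad\|\psi_b\|_\infty\le C\sum_j4^{-j}\max_i|b_{ji}|. \tag{2.2}$$
*The coefficients $b$ of $T\mu$ satisfy*
$$\langle|b|\rangle_j\le C\|\mu\|,\qquad \sum_{j<N}\langle|b|^{3/4}\rangle_j\le CN^{5/8}\|\mu\|^{3/4}. \tag{2.3}$$

To see the last bound, let $s$ be the wavelet square function of $T\mu$. The vector-valued Calderón–Zygmund theorem gives $|\{s>x\}|\le C\|\mu\|/x$, so $\int s^{3/4}\le C\|\mu\|^{3/4}$. By Hölder's inequality, the sum in (2.3) is at most $(3N)^{5/8}\int s^{3/4}$.

For $m\ge1$, let $\mathcal B_k$ consist of the arrays supported on the levels $k\le j<k+m$ with $b_{ji}\in9^{-m}\mathbb Z$ and $|b_{ji}|\le3^{j-k}$. Then $\|\psi_b\|_\infty\le C4^{-k}$ on $\mathcal B_k$, and $\log|\mathcal B_k|\le Cm4^{k+m}$. Hence
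$$G_{m,k}=E\max_{b\in\mathcal B_k}\big(B(\psi_b)-\tfrac12\|\Delta\psi_b\|_2^2\big) \tag{2.4}$$
is bounded in $k$. Put $G_m=\limsup_kG_{m,k}$.

**Proposition 2.1** *Fix $m$ and $C_0$. Let $N\to\infty$, $t\ge N^216^N$ and $\theta\asymp N^{-1/2}$. Let $\mathcal S$ be a nonrandom family of at most $\exp(C_0N4^N)$ bounded functions. Then*
$$E\sup\Big\{W_t(f)-\Big(\frac12+\frac C{\sqrt m}\Big)\theta^{-3/2}\|u\|_2^2-C_m\theta^{-1/4}N^{5/8}\|\mu\|^{3/4}\Big\}\le\sqrt\theta N\Big(\frac{G_m}m+\frac C{\sqrt m}+o(1)\Big).$$
*Here $C$ is absolute, $C_m$ depends only on $m$, and the supremum is over all $f\in\mathcal S$ and all $\psi,u,\mu$ with*
$$\|f-\psi\|_1\le C_04^{-N},\qquad \Big|\int\psi\Big|+\|\nabla^2\psi\|\le C_0,\qquad\Delta\psi=u+T\mu .$$

*Proof.* A dilation of the $z$-axis identifies $W_t(f)$ with $\sqrt\theta\,W(f/\theta)$, where $W=W_{t\theta}$. For large $N$ we have $t\theta\ge N16^N$. Let $b$ be the coefficients of $\Delta\psi/\theta$ on the levels $j<N$. Include $\int\psi/\theta$ as a single coefficient at level $-1$, attached to the constant function $1$. By (2.3), $\langle|b|\rangle_j=O(\sqrt N)$. Put
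$$\omega(s)=\min(s^2,9^m|s|^{3/4}),\qquad \tau_k=\Big\lceil1+\sum_j2^{-|j-k|/8}\langle\omega(b)\rangle_j\Big\rceil .$$

*Step 1: rounding.* We let large coefficients enter the chain early, as in the nonlinear approximation scheme of Birgé and Massart (2000). Set
$$\pi(l)=9^l\ \ (l\le0),\qquad \pi(l)=3^l\ \ (0\le l\le m),\qquad\pi(l)=3^m9^{l-m}\ \ (l\ge m).$$
For $k\ge0$, obtain $b^k$ by rounding each $b_{ji}$ toward zero to a multiple $z_{ji}\pi(j-k)$, with $z_{ji}\in\mathbb Z$. The grids are nested, so $b^{k+m}$ determines $b^k$. We claim that
$$\#\{b^k:\tau_k\le\tau\}\le\exp(C\tau4^k). \tag{2.5}$$

At a level $j\le k$, give the integer $z$ the weight $1/(4(1+|z|)^2)$. Minus the logarithm of the weight of $z_{ji}$ is then at most $C(1+k-j+\omega(b_{ji}))$.

At a level $j=k+l>k$, give $0$ the weight $1-8^{-l}$, and give $z\ne0$ the weight $8^{-l}/(4z^2)$. If $z_{ji}\ne0$, then $|b_{ji}|\ge\pi(l)$. Since $\omega(\pi(l))\ge5^l$, minus the logarithm of the weight is at most
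$$C\log|b_{ji}|\le Cl5^{-l}\omega(b_{ji}).$$

Summing over all entries, the product weight of $b^k$ is at least $\exp(-C\tau_k4^k)$. The product weights sum to at most one, which proves (2.5).

*Step 2: one block.* Let $0\le k\le N-m$. From $b^k$ to $b^{k+m}$, each entry changes by at most $\min(|b_{ji}|,\pi(j-k))$. We make these changes in three moves.

(a) Update the levels $j<k$. The function changes by at most $C4^{-k}$ in $L^1$. By (2.5), the move has at most $\exp(Cm\tau_k4^k)$ possible pairs of endpoints.

(b) Update the levels $k\le j<k+m$. The increment is some $\psi_{b'}$ with $b'\in\mathcal B_k$, and
$$\|\Delta\psi_{b'}\|_2^2\le\sum_{k\le j<k+m}\langle\omega(b)\rangle_j.$$
For each nonrandom starting function $\phi_0$, consider
$$\max_{b'\in\mathcal B_k}\big(W(\phi_0+\psi_{b'})-W(\phi_0)-\tfrac12\|\Delta\psi_{b'}\|_2^2\big).$$
This variable depends on a region of volume at most $C4^{-k}$. By (2.1) and Fact 2.2, its mean is $G_{m,k}+o(1)$, uniformly in $k$. There are at most $\exp(Cm\tau_k4^k)$ starting functions.

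(c) Update the levels $j=k+m+l$, $l\ge0$. An entry changes by at most $1+9^{l/4}\omega(b_{ji})$, so the function changes by at most $C\tau_{k+m}4^{-k-m}$ in $L^1$. Both endpoints are determined by $b^{k+m}$, so there are at most $\exp(C\tau_{k+m}4^{k+m})$ pairs.

Apply Fact 2.1 to each move, separately for each integer value of $\tau_k$ or $\tau_{k+m}$, and add the excesses over these values. This gives a variable $\xi_k\ge0$ with $E\xi_k\le C\sqrt m$ such that, simultaneously for all $b$,
$$W(\psi_{b^{k+m}})-W(\psi_{b^k})\le G_{m,k}+o(1)+\frac12\sum_{k\le j<k+m}\langle\omega(b)\rangle_j+C\sqrt m\,(\tau_k+\tau_{k+m})+\xi_k. \tag{2.6}$$

*Step 3: summation.* Sum (2.6) over $0\le k\le N-m$ and divide by $m$. The left side becomes the average of $W(\psi_{b^k})$ over $N-m<k\le N$, minus its average over $0\le k<m$.

For $k<m$, the array $b^k$ has $O(\sqrt N(4/9)^j)$ nonzero entries at level $j$. It therefore has $\exp(O(\sqrt N\log N))$ possible values, and $\|\psi_{b^k}\|_1=O(\sqrt N)$. Fact 2.1 gives $E\sup|W(\psi_{b^k})|=o(N)$.

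For $N-m<k\le N$, there are $\exp(O(N4^N))$ pairs $(f,b^k)$, and $\|f/\theta-\psi_{b^k}\|_1=O(\sqrt N4^{-N})$. Fact 2.1 gives $E\sup|W(f/\theta)-W(\psi_{b^k})|=O(N^{3/4})$.

Since $\sum_{k=0}^N\tau_k\le C(N+\sum_j\langle\omega(b)\rangle_j)$, we conclude that
$$E\sup\Big\{W(f/\theta)-\Big(\frac12+\frac C{\sqrt m}\Big)\sum_j\langle\omega(b)\rangle_j\Big\}\le N\Big(\frac{G_m}m+\frac C{\sqrt m}+o(1)\Big).$$
Level $-1$ contributes $o(N)$ to the sum. On the other levels, split $b$ into the coefficients of $u/\theta$ and those of $T\mu/\theta$. The inequality
$$\omega(s+s')\le(1+m^{-1/2})s^2+C_m|s'|^{3/4}$$
follows by treating $|s'|\le1$ and $|s'|>1$ separately. Now (2.2) and (2.3) finish the proof. ∎

**Proposition 2.2** *There is $\gamma_*\in(0,\infty]$, with $\gamma_*\ge\limsup_mG_m/m$, that has the following property. Given $0<\gamma'<\gamma_*$ and $\eta>0$, there are $\zeta,C>0$ such that, if $N\to\infty$, $t\ge N^216^N$ and $\theta\sqrt N$ converges to a number in $(0,\zeta)$, then eventually there is a random smooth function $\psi$ on $\mathbb T$, with at most $\exp(C4^N)$ possible values, satisfying*
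$$|\psi|\le C\theta,\qquad|\nabla^2\psi|\le2\eta,\qquad|\nabla^3\psi|\le C\theta2^N,$$
$$E\big(W_t(\psi)-\tfrac12\theta^{-3/2}\|\Delta\psi\|_2^2\big)\ge\gamma'\sqrt\theta N .$$

*Proof.* Let $\mathcal U$ be a finite family of smooth functions supported in the open unit square, containing $0$ and at least one other function. Let $M\ge2$ be an integer. With maxima taken over $\mathcal U$, put
$$\Gamma=E\max\big(B(u)-\tfrac12\|\Delta u\|_2^2\big),\qquad R=\sqrt{\max\|u\|_\infty\log|\mathcal U|}+\max\|\nabla u\|_2\,\max\|\nabla\Delta u\|_2 .$$
For a sufficiently large absolute constant $C_1$, define
$$\gamma_*=\sup_{\mathcal U,M}\frac{\Gamma-C_1R/M}{\log_2M}.$$
Since $\Gamma>0$ and $M$ may be large, $\gamma_*>0$.

*Step 1: construction.* Choose $\mathcal U$ and $M$ for which the ratio exceeds $\gamma'$. Put $I=\lfloor N/\log_2M\rfloor$. We construct $\psi=\sum_{i<I}\psi_i$, writing $\psi_{<i}$ for the partial sums.

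At stage $i$, divide $\mathbb T$ into squares $Q$ of side $M^{-i}$, with lower left corners $y_Q$. Call $Q$ active if $|\nabla^2\psi_{<i}|\le\eta$ on $Q$. On inactive squares put $\psi_i=0$. On each active square put
$$\psi_i(y)=\theta M^{-2i}u_Q(M^i(y-y_Q)),\qquad u_Q\in\mathcal U,$$
with the $u_Q$ chosen to maximize
$$W_t(\psi_{<i}+\psi_i)-W_t(\psi_{<i})-\tfrac12\theta^{-3/2}\|\Delta\psi_i\|_2^2. \tag{2.7}$$
The asserted bounds on $\psi$, its derivatives and its number of values follow at once.

For $i<i'$, integration by parts gives $|\int\Delta\psi_i\Delta\psi_{i'}|\le\theta^2RM^{i-i'}$. Thus
$$\|\Delta\psi\|_2^2\le\sum_i\|\Delta\psi_i\|_2^2+4I\theta^2R/M. \tag{2.8}$$
In the same way, $\|\nabla^2\psi_{<i}\|_2^2=\|\Delta\psi_{<i}\|_2^2\le C\zeta^2$. On a square of stage $i$, the oscillation of $\nabla^2\psi_{<i}$ is $O(\theta)$. By Chebyshev's inequality, the inactive squares therefore have total area at most $C\zeta^2/\eta^2$.

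Replace $\psi_{<i}$ by any one of its possible values. By (2.1), scaling and Fact 2.2, the maximum of (2.7) then has mean at least $\sqrt\theta\,(\Gamma-C\zeta^2/\eta^2-o(1))$. It depends on a region of volume at most $2\theta M^{-2i}\max\|u\|_\infty$. There are at most $|\mathcal U|^{2M^{2i-2}}$ possible values. By Fact 2.1, inserting the random value lowers the mean by at most $\sqrt\theta\,(C_2R/M+o(1))$, where $C_2$ is absolute. Sum over $i$, use (2.8), and take $\zeta$ small. This gives the required bound, provided that $C_1\ge C_2+2$.

*Step 2: comparison with $G_m$.* Add the $m$ levels of $b\in\mathcal B_k$ one at a time, and apply the Gaussian maximal inequality at each. This gives
$$E\max\{B(\psi_b):b\in\mathcal B_k,\ \|\Delta\psi_b\|_2\le2s\}\le Cm^{3/2}\sqrt s .$$
For large $m$ and $s\ge m^2$, the right side is less than $s^2/2$. All these maxima have variance $O(4^{-k})$, and only boundedly many dyadic values of $s$ occur as $k\to\infty$. So restricting (2.4) to $\|\Delta\psi_b\|_2\le m^2$ does not change $G_m$.

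Let $\mathcal U$ consist of the functions $\chi\psi_b$ with $b$ so restricted. Here $0\le\chi\le1$ is a smooth cutoff in the open unit square that equals $1$ outside a set of area $\varepsilon$. For fixed $m$,
$$E\max_b|B(\chi\psi_b)-B(\psi_b)|=O(\sqrt\varepsilon),\qquad \|\Delta(\chi\psi_b)\|_2\le\|\Delta\psi_b\|_2+o(1)\quad(k\to\infty).$$
Hence $\Gamma\ge G_m-1$ for small $\varepsilon$ and suitable large $k$. The frequency bounds give $\|\nabla u\|_2\le Cm^22^{-k}$ and $\|\nabla\Delta u\|_2\le Cm^22^{k+m}$, so $R\le Cm^42^m$. Taking $M=m^42^m$, we obtain
$$\gamma_*\ge\frac{G_m-C}{m+4\log_2m}.\qquad∎$$

We return to general $d\ge3$. Convex bodies can be described by convex functions as follows. Divide $\mathbb R^d$ into the $2d$ cones over the faces of $[-1,1]^d$. In the cone over $x_d=1$, use the coordinates
$$x=(y,1)/z,\qquad y\in[-1,1]^{d-1},\quad z>0,\qquad dx=z^{-d-1}\,dy\,dz, \tag{2.9}$$
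and do likewise in the other cones. A body $K$ with $0$ in its interior becomes the epigraph of the convex function $f_K(y)=\|(y,1)\|_K$, where $\|\cdot\|_K$ is its gauge. Put
$$r(t)=t^{1/2}\log^{3/4}(e+t)\quad\text{if }d=3,\qquad r(t)=t^\alpha\quad\text{if }d\ge4.$$

**Proposition 2.3** *For every convex body $K$ and every $t>0$,*
$$E\sup\{|\nu(K')|:K'\subset K\text{ convex}\}\le Cr(t|K|).$$

*Proof.* Enclose $K$ in a parallelepiped of volume at most $C|K|$. By affine invariance it suffices to treat the unit cube. Call the resulting expectation $S(t)$. For $t\le1$ we have $S(t)\le2t$.

A convex set of small inradius has small width. Hence each convex subset of the cube either contains one of finitely many fixed balls, or lies in one of finitely many fixed parallelepipeds of volume $1/2$. Suppose that the sets containing a fixed ball satisfy the bound $Cr(t)$. Fact 2.1 then gives
$$S(t)\le\max(Cr(t),S(t/2))+C\sqrt t,$$
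and the proposition follows by iteration.

For the sets containing a fixed ball, put the origin at its center and use (2.9). The functions $f_K$ are uniformly Lipschitz, and bounded above and away from zero, on $[-2,2]^{d-1}$. The intensity in the relevant region is at most $Ct$, and we may increase it to this constant.

Take a net of precision $\varepsilon_0=t^{-2/(d+1)}$ from Fact 2.3. It has at most $\exp(Ct^\alpha)$ elements. Passing to the net costs at most the number of points in a tube of width $2\varepsilon_0$ around a net element, plus the mean of that number. By Fact 2.1, the expected maximal cost is $O(t^\alpha)$.

For $d\ge4$, chaining through the nets of dyadic precision $\varepsilon\in[\varepsilon_0,1]$ gives the bound
$$C\sum_\varepsilon\Big(\sqrt{t\varepsilon^{(3-d)/2}}+\varepsilon^{-(d-1)/2}\Big)\le Ct^\alpha .$$

For $d=3$, multiply the net elements by a fixed cutoff that equals $1$ on $[-1,1]^2$, and rescale. We obtain functions on $\mathbb T$ whose Hessians have bounded total variation. Choose the largest $N$ with $N^216^N\le t$, so that $\sqrt t\le CN4^N$. Apply Proposition 2.1, for both signs of $\nu$, with $m=1$, $\theta=N^{-1/2}$, $\psi=f$, $u=0$ and $\mu=\nabla^2f$. This gives the bound $C\sqrt t\,N^{3/4}$. ∎

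## 3. PROOFS OF MAIN RESULTS

For a convex function $f$ on a convex polytope $Q\subset\mathbb R^{d-1}$, put
$$M_t(f,Q,\varepsilon)=E\sup\{\nu_Q(\phi):\phi\text{ convex on }Q,\ |\phi-f|\le\varepsilon\}.$$
A *patch* of $f$ on $Q$ is the supremum of $f$ and a family of affine functions, each of which is below $f$ strictly on $\partial Q$ and is at least $f$ somewhere in $Q$. The family may be empty. Define $M_t^\circ(f,Q,\varepsilon)$ like $M_t$, but with $\phi$ restricted to patches. Then $0\le M_t^\circ\le M_t$.

Suppose that $f$ is convex on a larger convex domain. For each affine function $l$ in a patch, the convex set $\{l\ge f\}$ lies inside $Q$. Patches on polytopes with disjoint interiors can therefore be inserted simultaneously, and the result is convex.

We write $f_A$ for any quadratic function with Hessian $A$.

**Lemma 3.1** *If $A$ is positive definite and $|f-f_A|\le\varepsilon\le1$ on $Q$, then*
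$$M_t^\circ(f,Q,4\varepsilon)\ge M_t(f_A,Q,\varepsilon)-C\varepsilon^{\alpha/2}r(t).$$
*The constant depends only on $Q$ and $A$, and is locally bounded in $A$.*

*Proof.* Let $\phi$ be convex with $|\phi-f_A|\le\varepsilon$. Let $Q^-$ consist of the points of $Q$ at distance at least $C\sqrt\varepsilon$ from $\partial Q$. Suppose that $l$ supports $\phi+2\varepsilon$ at $y_0\in Q^-$. Then $l-f_A\le3\varepsilon$ on $Q$, and $(l-f_A)(y_0)\ge\varepsilon$.

If $l(y)\ge f(y)$ for some $y\in\partial Q$, then at the midpoint of $y_0$ and $y$ we would have $l-f_A\ge c|y-y_0|^2>3\varepsilon$, which is impossible. So these supporting functions define a patch. It lies within $4\varepsilon$ of $f$ and equals $\phi+2\varepsilon$ on $Q^-$.

The set $Q\setminus Q^-$ splits into boundedly many convex pieces of volume $O(\sqrt\varepsilon)$. Proposition 2.3 bounds their contribution, and (2.1) removes the shift by $2\varepsilon$. ∎

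Let $\mathcal P$ be the compact family of $\mathbb Z^{d-1}$-periodic functions $\psi$ such that $|\psi|\le1$ and $|y|^2/2+\psi(y)$ is convex. With $U=[0,1]^{d-1}$, set
$$\lambda(t)=\frac{E\sup_{\mathcal P}\nu_U(\psi)}{r(t)},\qquad\underline\lambda=\liminf_{t\to\infty}\lambda(t),\qquad\overline\lambda=\limsup_{t\to\infty}\lambda(t).$$
By (2.1) and Proposition 2.3, $\overline\lambda<\infty$.

We also need an elementary bound. If $Q$ is a cube of side $\rho$, and $l$ supports a convex function $\phi$ at its center, then
$$\rho^{-2}\sup_{2Q}(\phi-l)\le C\,\Delta\phi(CQ)/|Q|, \tag{3.1}$$
where $\Delta\phi$ is regarded as a measure. Indeed, by convexity the supremum is at most $C$ times the mean of $\phi-l$ over a sphere of radius $C\rho$. That mean is at most the radius times the mean radial derivative on the sphere, and the divergence theorem applies.

**Proposition 3.1** *Let the intensity be $tp(y,z)$, where $p$ is positive and continuous. Let $f$ be convex in a neighborhood of a cube $Q$, and put*
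$$I(f)=\int_Q(\det\nabla^2f)^{1/(d+1)}p(y,f(y))^\alpha\,dy,$$
*using the Hessian that exists almost everywhere. Then*
$$\lim_{\varepsilon\downarrow0}\limsup_{t\to\infty}\frac{M_t(f,Q,\varepsilon)}{r(t)}\le\overline\lambda I(f),\qquad\liminf_{t\to\infty}\frac{M^\circ_t(f,Q,\varepsilon)}{r(t)}\ge\underline\lambda I(f)\quad(\varepsilon>0).$$

*Proof.* Let $\operatorname{Lim}$ be the limit along an arbitrary ultrafilter tending to $t=\infty$. It suffices to prove both inequalities for $\operatorname{Lim}$, with the constant $\operatorname{Lim}\lambda(t)$. Put
$$\Lambda(f,Q)=\lim_{\varepsilon\downarrow0}\operatorname{Lim}M_t(f,Q,\varepsilon)/r(t).$$
This is subadditive under dissections of $Q$. We use repeatedly that $r(st)/r(t)\to s^\alpha$.

*Step 1: quadratics.* Let $p$ be constant and $A$ positive definite. By Lemma 3.1, $Q\mapsto\Lambda(f_A,Q)$ is also superadditive on convex polytopes. It is nonnegative, and by (2.1) it is translation invariant. Hence it is a multiple of the volume.

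Consider the map $(y,z)\mapsto(\sqrt sA^{1/2}y,sz)$, where $s^{(d+1)/2}\sqrt{\det A}=p$. It makes the Hessian the identity and the intensity $t$. It multiplies $|Q|$ by $p^\alpha(\det A)^{1/(d+1)}$. Therefore, for some $\lambda_0\ge0$,
$$\Lambda(f_A,Q)=\Phi(A,p)|Q|,\qquad\Phi(A,p)=\lambda_0p^\alpha(\det A)^{1/(d+1)}.$$

*Step 2: small cubes.* Keep $p$ constant, and divide $Q$ into congruent cubes $Q_\rho$ of side $\rho$. Apply Lemma 3.1 after the scaling $(y,z)\mapsto(y/\rho,z/\rho^2)$. If $|f-f_A|\le\varepsilon\rho^2$ on $Q_\rho$, this gives
$$\operatorname{Lim}\frac{M_t^\circ(f,Q_\rho,4\varepsilon\rho^2)}{|Q_\rho|r(t)}\ge\operatorname{Lim}\frac{M_t(f_A,Q_\rho,\varepsilon\rho^2)}{|Q_\rho|r(t)}-C\varepsilon^{\alpha/2}\ge\Phi(A,p)-C\varepsilon^{\alpha/2}. \tag{3.2}$$
Take $f=f_A$ and insert patches in all the small cubes. The resulting functions tend uniformly to $f_A$ as $\rho\to0$. The first inequality in (3.2) thus yields
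$$\lim_{\varepsilon\downarrow0}\limsup_{\rho\downarrow0}\operatorname{Lim}\frac{M_t(f_A,Q_\rho,\varepsilon\rho^2)}{|Q_\rho|r(t)}\le\Phi(A,p). \tag{3.3}$$

This also holds for singular $A\ge0$, with $\Phi=0$. To see it, cut $Q_\rho$ into $O(\varepsilon^{-(d-2)/2})$ columns of width $\sqrt\varepsilon\rho$, parallel to a null vector of $A$. Over each column, the competing graphs lie in a convex set of volume $O(\varepsilon^{d/2}\rho^{d+1})$. Proposition 2.3 bounds the ratio in (3.3) by $C\varepsilon^{1/(d+1)}$.

*Step 3: general $f$ and $p$.* Let $Q_\rho(y)$ be the small cube containing $y$. By Alexandrov's theorem, for almost every $y$ the function $f$ is within $o(\rho^2)$ of its Taylor quadratic on $Q_\rho(y)$. Monotonicity in the intensity and (3.3) give
$$\limsup_{\rho\downarrow0}\frac{\Lambda(f,Q_\rho(y))}{|Q_\rho|}\le\Phi\big(\nabla^2f(y),p(y,f(y))\big).$$
By Proposition 2.3 and (3.1), the ratios on the left are bounded in $L^{1/\alpha}(Q)$, so they are uniformly integrable. Subadditivity now gives $\Lambda(f,Q)\le\lambda_0I(f)$.

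Conversely, insert patches of height at most $\rho^2$ in all the small cubes. By (3.2) and Fatou's lemma, $\operatorname{Lim}M_t^\circ(f,Q,\varepsilon)/r(t)\ge\lambda_0I(f)$ for every $\varepsilon>0$.

*Step 4: the constant.* Patches of $|y|^2/2$ on $U$ of height at most one extend to elements of $\mathcal P$. Thus $\operatorname{Lim}\lambda(t)\ge\lambda_0$.

The function $\det^{1/(d+1)}$ is concave and increasing on the positive semidefinite matrices. By Jensen's inequality, $I(|y|^2/2+\psi)\le1$ for $\psi\in\mathcal P$, when $Q=U$ and $p=1$. Cover $\mathcal P$ by finitely many of the neighborhoods supplied by Step 3. By Fact 2.1, exchanging a finite maximum with the expectation costs $O(\sqrt t)=o(r(t))$. Hence $\operatorname{Lim}\lambda(t)\le\lambda_0$. ∎

**Proposition 3.2** *For every $d\ge3$ we have $\underline\lambda=\overline\lambda\in(0,\infty)$. For $d=3$, the limit $\gamma=\lim G_m/m$ exists, and the common value is $\frac23(\gamma/\log2)^{3/4}$.*

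*Proof for $d\ge4$.* Put $f(y)=|y|^2/2$. At intensity $tj^{d+1}$, insert patches in the $j^{d-1}$ subcubes of $U$ of side $1/j$. Since $\alpha(d+1)=d-1$, scaling and monotonicity in the intensity give
$$\underline\lambda\ge M_t^\circ(f,U,1)/t^\alpha\qquad\text{for every }t>0.$$
The right side is positive, since one may choose between $f$ and a fixed nontrivial patch. By Lemma 3.1 and the preceding proof, its limit along any ultrafilter is at least $\operatorname{Lim}\lambda(t)-C\varepsilon^{\alpha/2}$, for every $\varepsilon\le1/4$. So $\underline\lambda\ge\overline\lambda$.

*Proof for $d=3$.*

*Step 1: the penalty.* For symmetric matrices $X\ge-\mathrm{Id}$, put
$$\Psi(X)=1+\tfrac14\operatorname{tr}X-\det(\mathrm{Id}+X)^{1/4}.$$
This function is convex. In any orthonormal basis, its quadratic part at $0$ is
$$q(X)=\tfrac3{32}(\operatorname{tr}X)^2-\tfrac14\det X=\tfrac3{32}\big(X_{11}-\tfrac13X_{22}\big)^2+\tfrac1{12}X_{22}^2+\tfrac14X_{12}^2 .$$
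Since $q$ is positive definite, for small $\eta$ we have
$$|\Psi(X)-q(X)|\le C\eta\,q(X)\quad(|X|\le2\eta),\qquad\Psi(X)\ge c\eta|X|\quad(|X|>\eta). \tag{3.4}$$
By Plancherel's theorem, every square integrable matrix field $X$ on $\mathbb T$ satisfies
$$\int q(X)\ge\tfrac3{32}\|TX\|_2^2,\quad\text{with equality if }X\text{ is a Hessian}. \tag{3.5}$$
If $X\ge-\mathrm{Id}$ is an integrable Hessian on $\mathbb T$, then $\int\operatorname{tr}X=0$. Hence
$$\int\det(\mathrm{Id}+X)^{1/4}=1-\int\Psi(X). \tag{3.6}$$

Fix $\sigma>0$ and a small $\delta>0$, and set
$$\ell=\log t,\qquad N=\Big\lfloor\frac{\delta\ell}{\log16}\Big\rfloor,\qquad\rho=2^{-N},\qquad s=((1-\delta)\ell)^{3/4},\qquad\theta^{-3/2}=\tfrac3{16}\sigma\ell^{3/4}.$$
Then $\theta\sqrt N$ converges to a constant times $\sqrt\delta$, and
$$\frac{r(t\rho^4)}{\sqrt t}\sim\rho^2s,\qquad\sqrt\theta N\sim\frac{\delta}{\log16}\Big(\frac{16}{3\sigma}\Big)^{1/3}\ell^{3/4}. \tag{3.7}$$
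Rescaling a square of side $\rho$ to the unit square, with heights divided by $\rho^2$, changes the intensity to $t\rho^4$.

*Step 2: the lower bound.* Take $\sigma>\underline\lambda$ and $0<\gamma'<\gamma_*$. Choose $\eta$ small enough that $(1+C\eta)\underline\lambda\le\sigma$. For small $\delta$, let $\psi$ be given by Proposition 2.2.

Fix one possible value $\psi_0$ of $\psi$. On every square of side $\rho$, the function $|y|^2/2+\psi_0$ is within $O(\theta\rho^2)$ of a quadratic whose Hessian is within $2\eta$ of $\mathrm{Id}$. Approximate these Hessians by a finite net. Apply Lemma 3.1 and Proposition 3.1 in each rescaled square, and insert all the patches. Uniformly in $\psi_0$, we obtain
$$E\sup_{\psi'\in\mathcal P,\ |\psi'-\psi_0|\le\rho^2}\big(W_t(\psi')-W_t(\psi_0)\big)\ge\underline\lambda s\int\det(\mathrm{Id}+\nabla^2\psi_0)^{1/4}-o(\ell^{3/4}).$$
By (3.4)–(3.6), the right side is at least
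$$\underline\lambda s-\tfrac12\theta^{-3/2}\|\Delta\psi_0\|_2^2-o(\ell^{3/4}).$$

There are at most $\exp(C4^N)$ such suprema, and each depends on a region of volume $2\rho^2$. By Fact 2.1, inserting the random value $\psi$ costs $O(1)$ in mean. Proposition 2.2 therefore gives
$$E\sup_{\mathcal P}W_t\ge\underline\lambda s+\gamma'\sqrt\theta N-o(\ell^{3/4}).$$
Divide by $\ell^{3/4}$, take the lower limit, and use (3.7). We get
$$\underline\lambda\big(1-(1-\delta)^{3/4}\big)\ge\frac{\delta\gamma'}{\log16}\Big(\frac{16}{3\sigma}\Big)^{1/3}.$$
Let $\delta\downarrow0$, and then $\sigma\downarrow\underline\lambda$ and $\gamma'\uparrow\gamma_*$. It follows that $\underline\lambda>0$, that $\gamma_*<\infty$, and that
$$\tfrac34\underline\lambda^{4/3}\ge(16/3)^{1/3}\gamma_*/\log16. \tag{3.8}$$

*Step 3: the fine scales.* Fix a translate of the grid of squares $Q$ of side $\rho$. For $\psi\in\mathcal P$, put $\phi=|y|^2/2+\psi$. Let $\tilde\psi(y)$ be the average of $\psi$ over the square of side $\rho$ centered at $y$. The positive semidefinite measure $\mathrm{Id}+\nabla^2\psi$ has total trace $2$. Hence $\|\nabla^2\psi\|\le C$ and $\|\psi-\tilde\psi\|_1\le C\rho^2$.

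By (3.1), there are affine functions $l_Q$ with coefficients in $\rho^2\mathbb Z$, and integers $H_Q\ge1$, such that
$$|\phi-l_Q|\le H_Q\rho^2\ \text{ on }2Q,\qquad\sum_Q\rho^2H_Q\le C .$$
Define $f_\psi=l_Q-|y|^2/2$ on each $Q$. Then $\|f_\psi-\tilde\psi\|_1\le C4^{-N}$. The array $(l_Q,H_Q)_Q$ has at most $\exp(CN4^N)$ possible values.

Let $A_Q$ be $\rho^{-2}$ times the mass of $\nabla^2\phi$ in the interior of $Q$. We claim that
$$E\sup_{\psi\in\mathcal P}\Big(W_t(\psi)-W_t(f_\psi)-\overline\lambda s\sum_Q\rho^2(\det A_Q)^{1/4}\Big)\le o(\ell^{3/4}). \tag{3.9}$$

Fix $H$ and $\varepsilon>0$. When $H_Q\le H$, the function $(\phi-l_Q)/\rho^2$, rescaled to $U$, belongs to a fixed compact family of convex functions. By Proposition 3.1, each member $f$ of this family has a neighborhood, of radius at most one, over which the expected supremum is at most $(\overline\lambda I(f)+\varepsilon)r(t\rho^4)$ for large $t$. We can shrink the neighborhood so that every convex $f'$ in it satisfies
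$$I(f)\le\big(\det\nabla^2f'(\operatorname{int}U)\big)^{1/4}+\varepsilon.$$
This follows from Jensen's inequality and the weak continuity of Hessian measures. Choose a finite subcover.

For each $\psi$, record the array $(l_Q,H_Q)_Q$. For each square with $H_Q\le H$, also record a neighborhood from the subcover that contains the rescaled function. There are $\exp(O(N4^N))$ records.

Given a record, bound $W_t(\psi)-W_t(f_\psi)$ by the sum of the corresponding suprema over the separate squares. This sum depends on a region of volume $O(\rho^2)$. By Fact 2.1, its largest deviation from its mean, over all records, has expectation $O(\sqrt N)$.

The squares with $H_Q\le H$ contribute at most $\overline\lambda s\sum_Q\rho^2(\det A_Q)^{1/4}+C\varepsilon\ell^{3/4}$ to the mean, for every $\psi$ with that record. By Proposition 2.3, the remaining squares contribute at most
$$C\ell^{3/4}\sum_{H_Q>H}\rho^2\sqrt{H_Q}\le C\ell^{3/4}/\sqrt H.$$
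Letting $H\to\infty$ and $\varepsilon\downarrow0$ proves (3.9). By translation invariance on $\mathbb T$, the bound is uniform in the translate of the grid.

*Step 4: the upper bound.* Take $0<\sigma<\overline\lambda$. Write $X=\nabla^2\tilde\psi$, and put
$$u=T\big(X1\{|X|\le\eta\}\big),\qquad\mu=X1\{|X|>\eta\}.$$
Then $\Delta\tilde\psi=u+T\mu$. The average of $\sum_Q\rho^2(\det A_Q)^{1/4}$ over all translates of the grid is $\int\det(\mathrm{Id}+X)^{1/4}$. By (3.4)–(3.6), this is at most
$$1-(1-C\eta)\tfrac3{32}\|u\|_2^2-c\eta\|\mu\|. \tag{3.10}$$

Apply Proposition 2.1 to $f_\psi$ and $\tilde\psi$, add (3.9), and average over the translates. Take $m$ large and $\eta,\delta$ small. Since $\sigma<\overline\lambda$, the negative term in $\|u\|_2^2$ from (3.10) absorbs the positive one from Proposition 2.1. The terms in $\|\mu\|$ add up to at most
$$\ell^{3/4}\sup_{x\ge0}\big(C'\delta^{5/8}x^{3/4}-c'x\big)\le C''\delta^{5/2}\ell^{3/4},$$
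where the constants do not depend on $\delta$. Using (3.7), we get
$$\overline\lambda\le\overline\lambda(1-\delta)^{3/4}+\frac\delta{\log16}\Big(\frac{16}{3\sigma}\Big)^{1/3}\Big(\frac{G_m}m+\frac C{\sqrt m}\Big)+C''\delta^{5/2}.$$
Let $\delta\downarrow0$, then $m\to\infty$, and then $\sigma\uparrow\overline\lambda$. This gives
$$\tfrac34\overline\lambda^{4/3}\le\frac{(16/3)^{1/3}}{\log16}\liminf_m\frac{G_m}m.$$
Since $\limsup_mG_m/m\le\gamma_*$, comparison with (3.8) forces equality throughout. Solving for the common value gives $\frac23(\gamma/\log2)^{3/4}$. ∎

Let $c_d^\pm$ be the limit in Proposition 3.2 for the two signs of $\nu$. Since $G_m$ does not involve the sign, $c_3^+=c_3^-$.

**Proof of Theorem 1.1.** As in Proposition 3.1 of Einmahl and Mason (1997), the rescaled observations in $J$ can be represented as the first $\mathrm{Bin}(n,a_n)$ terms of an independent i.i.d. sequence with density $g_n$. Replace this number by a Poisson variable with mean $t=k_n$. Every supremum of $\pm\sqrt{k_n}L_n$ then changes by $O(\sqrt t)=o(r(t))$ in $L^2$. By Fact 2.1, the Poisson suprema have variance $O(t)$, so it suffices to study their means.

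For any $\varepsilon>0$, eventually $(1-\varepsilon)g\le g_n\le(1+\varepsilon)g$. By monotonicity in the intensity, it is enough to treat the intensity $tg$. Extend $g$ to a positive continuous function on $\mathbb R^d$.

If $K$ has empty interior, its $\varepsilon$-neighborhood has volume $O(\varepsilon)$, and (1.2) follows from Proposition 2.3.

Otherwise, move the origin into the interior of $K$ and use the charts (2.9). Let $\mathbf n$ be the outer unit normal at $x=(y,1)/f_K(y)$. The formulas for the cone volume and for the curvature of a level set give, almost everywhere,
$$\langle x,\mathbf n\rangle\,dS=f_K^{-d}\,dy,\qquad\kappa=\langle x,\mathbf n\rangle^{d+1}f_K^{d+1}\det\nabla^2f_K .$$
Hence
$$\kappa^{1/(d+1)}dS=f_K^{1-d}(\det\nabla^2f_K)^{1/(d+1)}\,dy.$$
In a chart the intensity is $tp$ with $p=gz^{-d-1}$, and $p^\alpha=g^\alpha z^{1-d}$. So the integrals $I(f_K)$ over the $2d$ charts add up to $\Omega_g(K)$.

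Bodies close to $K$ have gauges close to that of $K$, so Propositions 3.1 and 3.2 give the upper bound in (1.2). A patch of $f_K$ corresponds to intersecting $K$ with half-spaces that cut it only inside one cone. Patches in the different charts can thus be made simultaneously, and they produce a convex subset of $K$. This gives the lower bound in (1.2).

By (1.2), $\Omega_g$ is upper semicontinuous. It therefore attains its maximum on each nonempty closed subset $\mathcal F$ of the compact space $\mathcal K$. A finite cover of $\mathcal F$ and (1.2) give
$$E\Big(\beta_n^{-1}\sup_{\mathcal F}\pm L_n-c_d^\pm\max_{\mathcal F}\Omega_g\Big)_+\to0. \tag{3.11}$$
Take $\mathcal F=\mathcal K$, and use (1.2) at a maximizer for the reverse bound. Together with the variance estimate, this proves (1.1). ∎

**Proof of Theorem 1.2.** Fix $\varepsilon>0$. Let $S_{n,\varepsilon}$ be the supremum of $L_n$ over the sets with $d_H(K,K^*)<\varepsilon$. Since the maximizer is unique, (1.1) and (3.11) show that, with probability tending to one, the supremum over the remaining sets is at most $S_n-c_\varepsilon\beta_n$ for some $c_\varepsilon>0$. This proves the assertion about $\hat K_n$. It also shows that $R_n=S_n-S_{n,\varepsilon}$ satisfies $P(R_n\ne0)\to0$.

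Reveal $X_1,\ldots,X_n$ in turn. The $i$th martingale difference of $R_n$ is bounded in absolute value by
$$2k_n^{-1/2}\big(1\{X_i\in x_0+h_nJ\}+a_n\big).$$
Burkholder's inequality gives $E(R_n-ER_n)^4\le C$. Since eventually $P(R_n=0)\ge1/2$, we also have $ER_n^4\le C$. By the Cauchy–Schwarz inequality, $ER_n^2\to0$.

The variable $S_{n,\varepsilon}-L_n(K^*)$ depends only on the rescaled observations in $J$ within distance $\varepsilon$ of $\partial K^*$. Each observation falls there with probability at most $C\varepsilon a_n$. The same martingale argument bounds the variance of this variable by $C\varepsilon$. Thus
$$\limsup_n\operatorname{Var}\big(S_n-L_n(K^*)\big)\le C\varepsilon,$$
and $\varepsilon$ is arbitrary.

Finally, $L_n(K^*)$ is a sum of independent centered terms bounded by $k_n^{-1/2}$, and its variance tends to $p^*(1-ap^*)$. The central limit theorem completes the proof. The argument for $-L_n$ is identical. ∎

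**Proof of Corollary 1.1.** Here $g=1/|J|$. The affine isoperimetric inequality (Schneider (2014), Section 10.5) states that
$$\int_{\partial K}\kappa^{1/(d+1)}dS\le d\,v_d^{2/(d+1)}|K|^\alpha,$$
with equality for ellipsoids. Hence $J$ is the unique maximizer of $\Omega_g$, and the maximum is $d\,v_d^{2/(d+1)}$. Apply Theorems 1.1 and 1.2 with $a=0$ and $p^*=1$. ∎
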